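# Optimal Stochasticity in Diffusion Sampling Beyond Bang-Bang: Singular Arcs and Chattering for Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The amount of noise injected by a score-based diffusion sampler is a free function of time. For Gaussian data and linearly perturbed scores, Schaeffer, Rosa and Valle found that the KL-optimal choice alternates between zero and maximal noise, with at most one switch per score error factor. Their proof covers isotropic data, and they assert the same structure for anisotropic data. We show that this extension fails. With two distinct data variances, the unique optimal schedule can take intermediate values, and the best schedule with $S$ switches then loses $\Theta(S^{-2})$ in KL divergence. With two variances and enough error factors, the unique optimum can be uniformly close to any continuous schedule. With four variances it can exhibit Fuller's chattering phenomenon. In particular, there is a 20-dimensional Gaussian model that generates its data exactly under one and only one schedule with values in $[0,1]$. That schedule switches infinitely often between the probability flow ODE and the standard reverse-time SDE. All optimality statements are global, over all measurable schedules in the given range.

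## 1 Introduction

A trained score model does not determine a sampler. For the forward process $dX_t=dW_t$ on $[0,T]$ and an approximate score $s$, every function $\gamma\ge0$ gives a reverse-time equation

$$
d\tilde X_\tau=\frac{1+\gamma(t)}2\,s(\tilde X_\tau,t)\,d\tau+\sqrt{\gamma(t)}\,dW_\tau,\qquad t=T-\tau. \tag{1}
$$

The choice $\gamma\equiv0$ is the probability flow ODE, and $\gamma\equiv1$ is the standard reverse-time SDE [2]. When the score or the prior is inexact, the output depends on $\gamma$. A common way to tune it is to turn the noise on in one interval and search over the endpoints [3].

Schaeffer, Rosa and Valle [1] gave theoretical support to such on/off schedules. They take Gaussian data and a score that is shifted and rescaled by a factor $\alpha_i\neq1$ in each coordinate. They then minimize the final KL divergence over $\gamma(t)\in[0,\Gamma]$. By their Theorem 4, if the cost has nonzero derivatives in the output variances at the optimum, then the optimum is *bang-bang*: it takes only the values $0$ and $\Gamma$. Moreover, it has at most $N$ switches, where $N$ is the number of distinct factors.

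The proof uses the same variance function in all coordinates, so it applies to isotropic data. Section 5.2 of [1] asserts the same conclusion for a model of data near a manifold, with one variance along the manifold and another across it. The bound claimed there is two switches.

We show that the theorem does not extend to anisotropic data, even with a larger bound on the number of switches.

| Distinct data variances | Optimal schedule | Reference |
|---|---|---|
| One | Bang-bang, with at most $N$ switches | [1, Theorem 4] |
| Two, with one factor | Can take intermediate values on an interval | Theorem 1 |
| Two, with enough factors | Can approximate any continuous schedule | Theorem 2 |
| Four | Can switch infinitely often | Theorem 3 |

Section 2 sets up the model and a sufficient condition for global optimality. Section 3 shows how to turn the unique minimizer of a simple linear criterion into the unique minimizer of either KL divergence. The resulting models can be chosen to satisfy the nondegeneracy hypothesis of [1].

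Section 4 treats two variances. Theorem 1 gives a counterexample within the two-block model of [1], with its isotropic prior, for each of the two divergences. For nearly isotropic data, a factor near $1$ and any $\Gamma>1$, the optimum in this example is close to $\gamma\equiv1$ at all times. We also obtain a lower bound for interval searches: already in dimension two, no fixed number of switches approximates the optimal divergence within any fixed factor.

Section 5 contains the main construction, an optimal schedule whose switching times accumulate at the end of sampling. The oscillation does not come from the score error, which can be arbitrarily small and whose mean square is monotone in time.

### 1.1 Related work

Cao et al. [4] compare $\gamma=0$ with $\gamma\to\infty$ for small score errors. Minimizing the path-space upper bound on the KL divergence gives $\gamma\equiv1$ in our notation [5, 6]. We minimize the output divergence itself.

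Two recent works use Pontryagin's principle for related problems. He, Tao and Zhang [7] optimize a KL upper bound over forward noise schedules for conditional models. They obtain bang-bang controls provided that the switching function vanishes only on a null set. Behjoo and Zhang [8] optimize the sampling noise with a quadratic penalty on the control, which produces intermediate values directly. Our problem has no such penalty.

Intervals on which an optimal control takes intermediate values are called *singular arcs*, and infinitely many switches in finite time are called *chattering*. Both are classical in control theory [9, 10]. Chattering was discovered by Fuller [11], and Kupka [12] showed that chattering extremals occur stably in high dimension. The closest analogues of our results are in quantum control: singular arcs in annealing problems [13] and chattering in a quantum system [14]. We know of no earlier proof of either phenomenon for diffusion samplers.

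We use two standard tools: differentiating the switching function twice to find a singular control [9], and Goh's transformation of the second variation [15].

## 2 Background

Proofs for this section are in Appendix A.1.

### 2.1 The Gaussian model

We use the model of [1, Section 5]. A forward process $dX_t=g(t)\,dW_t$ reduces to ours by a change of clock. We write everything in forward time, so sampling runs from $t=T$ to $t=0$. The data, the approximate score and the prior are

$$
p_0=\mathcal N\big(0,\operatorname{diag}(\sigma_i^2)\big),\qquad s_i(x,t)=-\frac{x_i-\mu_i}{\alpha_i\phi_i(t)},\qquad \tilde X_0\sim\mathcal N\big(\nu,\operatorname{diag}(\rho_i)\big),
$$

where $\phi_i(t)=\sigma_i^2+t$. The prior is *isotropic* if all $\rho_i$ are equal. Throughout, $0<\alpha_i<1$ and $\kappa_i=1/\alpha_i$.

A *schedule* is a measurable function $\gamma:[0,T]\to[0,\Gamma]$, up to null sets. We identify it with

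$$
u=1+\gamma\in[1,b],\qquad b=1+\Gamma.
$$

For each coordinate define

$$
A_i(t)=\int_0^t\frac{u(r)}{\phi_i(r)}\,dr,\qquad I_i=\int_0^Te^{-\kappa_iA_i(t)}\,dt .
$$

The output of (1) is $\tilde p^{\,u}=\bigotimes_i\mathcal N(m_i,V_i)$. Omitting the index,

$$
m=\mu+(\nu-\mu)e^{-\kappa A(T)/2}, \tag{2}
$$

$$
\begin{aligned}
V&=\rho e^{-\kappa A(T)}+\int_0^T\gamma e^{-\kappa A}\,dt\\
&=\alpha\sigma^2+\big(\rho-\alpha\phi(T)\big)e^{-\kappa A(T)}+(\alpha-1)I .
\end{aligned} \tag{3}
$$

Since $\kappa>1$, comparison with the case $\alpha=1$ gives

$$
V\le\sigma^2-\big(\phi(T)-\rho\big)e^{-A(T)}. \tag{4}
$$

The *quality* divergence $H_{\rm q}(u)=\mathrm{KL}(\tilde p^{\,u}\,\|\,p_0)$ and the *coverage* divergence $H_{\rm c}(u)=\mathrm{KL}(p_0\,\|\,\tilde p^{\,u})$ are the sums over coordinates of

$$
h_{\rm q}=\frac12\Big(\frac{V+m^2}{\sigma^2}-\log\frac V{\sigma^2}-1\Big),\qquad h_{\rm c}=\frac12\Big(\frac{\sigma^2+m^2}{V}+\log\frac V{\sigma^2}-1\Big).
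$$

### 2.2 Exposed schedules

Fix variances $0<\sigma_1^2<\dots<\sigma_d^2$ and distinct factors $\alpha_1,\dots,\alpha_N$. Unless stated otherwise, the model has one coordinate for each pair $(\sigma_j,\alpha_k)$, so its dimension is $dN$. Every $A_j$ takes values in $[0,\bar A]$, where

$$
\bar A=b\log(1+T/\sigma_1^2).
$$

Let $\mathcal E$ be the span of the functions $A\mapsto e^{-\kappa_kA}$. Consider the criteria

$$
J(u)=\sum_{j=1}^d\Big(\int_0^Tf_j(A_j(t))\,dt+C_jA_j(T)\Big),\qquad f_j(A)=\sum_{k=1}^Nc_{jk}e^{-\kappa_kA}. \tag{5}
$$

They are linear in the quantities $I$ and $A(T)$ that determine the output.

**Definition.** A schedule is *exposed* if it is the unique minimizer of a criterion (5) in which all $c_{jk}$ are nonzero.

The second variation of $J$ in a direction $w$ is

$$
Q(u;w)=\sum_j\int_0^Tf_j''(A_j)\,a_j^2\,dt,\qquad a_j(t)=\int_0^t\frac{w}{\phi_j}\,dr .
$$

Given constants $P_j^0$, the *switching function* is

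$$
\psi(t)=\sum_j\frac{P_j(t)}{\phi_j(t)},\qquad P_j(t)=P_j^0-\int_0^tf_j'(A_j)\,dr. \tag{6}
$$

It depends only on the restriction of $u$ to $[0,t]$.

**Lemma 2.1.** *Assume $Q(u;w)>0$ for every schedule $u$ and every bounded $w\ne0$. Let $u^*:[0,t_1]\to[1,b]$, with $t_1\le T$, satisfy for some constants $P_j^0$*

$$
u^*=1\ \text{ a.e. on }\{\psi>0\},\qquad u^*=b\ \text{ a.e. on }\{\psi<0\}. \tag{7}
$$

*Then $u^*$ extends to a schedule on $[0,T]$ that uniquely minimizes $J$ for suitable $C_1,\dots,C_d$.*

**Remark 2.1.** Formula (6) shows where isotropy enters [1, Theorem 4]. If $d=1$, then $\psi$ has the same zeros as $P_1$. A nonzero element of $\mathcal E$ has at most $N-1$ zeros and $A_1$ is strictly increasing, so Rolle's theorem allows at most $N$ zeros of $\psi$. For $d\ge2$ the denominators differ and this argument is lost.

## 3 From exposed schedules to KL-optimal schedules

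**Proposition 3.1.** *Let $u^*$ be exposed by $J$.*

*(a) There are $\mu,\nu,\rho$ such that $\tilde p^{\,u}=p_0$ if and only if $u=u^*$.*

*(b) Let $H$ be $H_{\rm q}$ or $H_{\rm c}$. For every small $\varepsilon>0$ there are $\mu,\nu,\rho$ such that $0<H(u^*)=O(\varepsilon^2)$ and*

$$
\begin{gathered}
H(u)-H(u^*)\ge\varepsilon\big(J(u)-J(u^*)\big)\quad\text{for all schedules }u,\\
\partial H/\partial V_i\ne0\ \text{ at }u^*\quad\text{for all coordinates }i .
\end{gathered} \tag{8}
$$

*(c) If every coordinate is duplicated, then (8) can be achieved for $H_{\rm c}$, for some $\varepsilon>0$, with an isotropic prior.*

Under (8), $u^*$ is the unique minimizer of $H$, and the nondegeneracy hypothesis of [1, Theorem 4] holds.

*Proof.* We treat one coordinate $(j,k)$ at a time. A star denotes evaluation at $u^*$.

(a) By (3) and (4), $V^*$ is an increasing affine function of $\rho$ that is below $\sigma^2$ at $\rho=0$. Choose $\rho>0$ with $V^*=\sigma^2$. Fix any $\eta\ne0$ and set

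$$
\mu=-\eta e^{-\kappa A^*(T)/2},\qquad \nu=\mu+\eta .
$$

Then $m^*=0$, so $u^*$ generates $p_0$ exactly.

Conversely, suppose $u$ does. By (2), $A(T)=A^*(T)$ in every coordinate. Since $\alpha\neq 1$, (3) then gives $I=I^*$. Hence $J(u)=J(u^*)$ and $u=u^*$.

(b) Keep $\nu-\mu=\eta$. Write $\xi=(I,A(T))$ and $\pi=(\rho,\mu)$, and let $\pi_0$ be the parameters from (a). Let $\Phi(\xi,\pi)=h(V,m)$ be the contribution of this coordinate to $H$, expressed through (2) and the last line of (3).

The map $\xi\mapsto(V,m)$ is injective, and the Jacobians of $(V,m)$ with respect to $\xi$ and to $\pi$ are both invertible. The function $h$ has a unique minimum, with positive definite Hessian. Consequently:

- $\xi^*$ is the unique minimizer of $\Phi(\cdot,\pi_0)$;
- $\nabla_\xi^2\Phi(\xi^*,\pi_0)$ is positive definite;
- $\partial_\pi\nabla_\xi\Phi(\xi^*,\pi_0)$ is invertible.

The inverse function theorem gives $\pi_\varepsilon=\pi_0+O(\varepsilon)$ with $\nabla_\xi\Phi(\xi^*,\pi_\varepsilon)=\varepsilon(c_{jk},C_j/N)$. We claim that, for small $\varepsilon$ and all attainable $\xi$,

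$$
\Phi(\xi,\pi_\varepsilon)-\Phi(\xi^*,\pi_\varepsilon)\ge\varepsilon\,(c_{jk},C_j/N)\cdot(\xi-\xi^*). \tag{9}
$$

In a fixed small ball around $\xi^*$, this follows from convexity. The attainable set has compact closure, on which $V\ge\rho e^{-\kappa\bar A}>0$. Outside the ball, the left side of (9) is therefore bounded below by a positive constant for small $\varepsilon$, while the right side is $O(\varepsilon)$. This proves the claim.

Summing (9) over coordinates gives the inequality in (8). Also $(\alpha-1)\partial_Vh=\varepsilon c_{jk}\ne0$ at $u^*$, which gives the second line of (8) and $H(u^*)>0$. Finally, $\pi_\varepsilon-\pi_0=O(\varepsilon)$ gives $H(u^*)=O(\varepsilon^2)$.

(c) Choose a common $\rho$ so large that $V^*>\sigma^2$ in every coordinate. In the first copy take $\mu=\nu=\sqrt\beta$, so that its output mean is $\sqrt\beta$ for every schedule. In the second copy take $\nu-\mu=\eta$ as before, and call its output mean $m$. The two copies together contribute

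$$
\Phi=\frac{2\sigma^2+\beta+m^2}{2V}+\log\frac V{\sigma^2}-1 .
$$

This has a unique nondegenerate minimum at $(V,m)=(\sigma^2+\beta/2,0)$. Use the parameters $\pi=(\beta,\mu)$, with base values $\beta=2(V^*-\sigma^2)$ and $\mu$ as in (a). The three properties above hold again, so (9) follows.

At the base parameters, $\partial_Vh_{\rm c}$ equals $-\beta/(4V^2)$ in the first copy and $\beta/(4V^2)$ in the second. Both remain nonzero for small $\varepsilon$. ∎

**Remark 3.1.** The models in (a) and (b) can be arbitrarily accurate. In (a), $|\mu_i|,|\nu_i|\le|\eta|$ and $\rho_i=\phi_i(T)+O(1-\alpha_i)$ as $\alpha_i\to1$. The mean-square score error is

$$
E_{p_t}|s-\nabla\log p_t|^2=\sum_i\Big(\frac{(\kappa_i-1)^2}{\phi_i(t)}+\frac{\kappa_i^2\mu_i^2}{\phi_i(t)^2}\Big),
$$

which decreases in $t$ whatever the optimal schedule is.

## 4 Two data variances: singular arcs

**Lemma 4.1.** *Let $d=2$. Suppose $f_1,f_2\in\mathcal E$ have nonzero coefficients and $f_j''>0$ on $[0,\bar A]$. Define*

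$$
\Upsilon(t,A_1,A_2)=-\frac{2\big(f_1'(A_1)+f_2'(A_2)\big)}{f_1''(A_1)\,\phi_2/\phi_1+f_2''(A_2)\,\phi_1/\phi_2}. \tag{10}
$$

*Suppose the solution of $\dot A_j=\Upsilon/\phi_j$, $A_j(0)=0$, satisfies $\Upsilon\in[1,b]$ on $[0,t_1]$. Then $u^*=\Upsilon$ extends to an exposed schedule.*

*Proof.* Clearly $Q>0$. By (6),

$$
\frac{d^2}{dt^2}\big(\phi_2P_1+\phi_1P_2\big)=-u\Big(f_1''\frac{\phi_2}{\phi_1}+f_2''\frac{\phi_1}{\phi_2}\Big)-2(f_1'+f_2'),
$$

which vanishes for $u=\Upsilon$. Thus $\phi_1\phi_2\psi$ is affine on $[0,t_1]$. Since $\sigma_1\ne\sigma_2$, the functions $\phi_1,\phi_2$ span all affine functions. We can therefore choose $P_1^0,P_2^0$ so that $\psi\equiv0$ on $[0,t_1]$. Now Lemma 2.1 applies. ∎

### 4.1 A single error factor

**Theorem 1.** *Let $T,\Gamma>0$ and $R=\sigma_2^2/\sigma_1^2>1$. Let $\alpha\in(0,1)$ satisfy $2\alpha R>1$ and $2\alpha/R<1+\Gamma$, which always holds if $\alpha\ge1/2$ and $\Gamma\ge1$. Then there is a schedule $\gamma^*$ with the following properties.*

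1. *It is exposed for $d=2$ and the single factor $\alpha$. On some interval $[0,t_1]$ with $t_1>0$, it is continuous with values in $(0,\Gamma)$.*
2. *For each $H\in\{H_{\rm q},H_{\rm c}\}$, it satisfies (8) in a model with data covariance $\operatorname{diag}(\sigma_1^2\mathrm{Id}_{n_1},\sigma_2^2\mathrm{Id}_{n_2})$, common factor $\alpha$ and isotropic prior.*
3. *In these models, let $H_S$ be the infimum of $H$ over bang-bang schedules with at most $S$ switches. There are $c,C>0$ such that*
$$
cS^{-2}\le H_S-\min H\le CS^{-2}\qquad\text{for all }S\ge2 .
$$

*If moreover $2\alpha/R>1$ and $2\alpha R<1+\Gamma$, one can take $t_1=T$, and then $2\alpha/R<1+\gamma^*<2\alpha R$ on all of $[0,T]$.*

*Proof.* Take $f_j=c_je^{-\kappa A}$ with $c_j>0$, and write $w_j=c_je^{-\kappa A_j}$. Then

$$
\Upsilon=2\alpha\,\frac{w_1+w_2}{w_1\phi_2/\phi_1+w_2\phi_1/\phi_2}\in\Big(\frac{2\alpha}R,\,2\alpha R\Big).
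$$

As $c_1/c_2$ varies, the value at $t=0$ sweeps out this whole interval, which meets $(1,b)$ by assumption. Choose $c_1/c_2$ so that this value lies in $(1,b)$ and $c_1\sigma_1^2/(c_2\sigma_2^2)$ is rational. Lemma 4.1 gives item 1 and the final assertion.

For $H_{\rm c}$, item 2 is Proposition 3.1(c), with $n_1=n_2=2$. The case of $H_{\rm q}$ is in Appendix A.2.

For the lower bound in item 3, first-order optimality and the uniform convexity of $f_j$ on $[0,\bar A]$ give

$$
J(u)-J(u^*)\ge c\int_0^{t_1}(A_1-A_1^*)^2\,dt .
$$

A bang-bang schedule with at most $S$ switches cuts $[0,t_1]$ into at most $S+1$ intervals. On each of them, the derivative of $A_1-A_1^*$ has constant sign and modulus at least some fixed $c'>0$. An interval of length $h$ thus contributes at least $c'^2h^3/12$ to the integral. By convexity of $h\mapsto h^3$,

$$
J(u)-J(u^*)\ge\frac{c\,c'^2t_1^3}{12(S+1)^2}. \tag{11}
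$$

Together with (8), this proves the lower bound. The upper bound is in Appendix A.2. ∎

For example, take variances $1$ and $1.1$, $\alpha=0.99$, $\Gamma=5$ and any $T$. The unique optimum then lies between $0.8$ and $1.18$ at all times.

**Corollary 4.1.** *Under the hypotheses of Theorem 1, fix $S$, $B>1$ and either divergence. There is a nonempty open set of two-dimensional models, with diagonal prior, in which $H_S>B\min H>0$.*

*Proof.* By Proposition 3.1(b) and (11), $H_S\ge c\varepsilon/(S+1)^2$, while $0<\min H=O(\varepsilon^2)$. Take $\varepsilon$ small. The strict inequalities persist nearby, because $H$ is continuous in the parameters, uniformly over schedules. ∎

### 4.2 Several error factors

**Theorem 2.** *Fix $\sigma_1<\sigma_2$, $T,\Gamma>0$, and distinct factors $\alpha_k\in(0,1)$ with $\alpha_k\to1$. For every continuous $\gamma^\circ:[0,T]\to[0,\Gamma]$ and every $\delta>0$, there are $N$ and a schedule $\gamma^*$, exposed for the factors $\alpha_1,\dots,\alpha_N$, such that*

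$$
\sup_{[0,T]}|\gamma^*-\gamma^\circ|<\delta .
$$

*Proof.* By approximation, we may assume that $u^\circ=1+\gamma^\circ$ is smooth with values in $(1,b)$. Let $A_j^\circ$ be its trajectories and put $\bar\phi=(\phi_1+\phi_2)/2$. Each $A_j^\circ$ is a diffeomorphism onto its image, so we can define smooth functions $f_j^\circ$ there by

$$
(f_j^\circ)'\big(A_j^\circ(t)\big)=-\bar\phi(t)^{-2}.
$$

Differentiating gives

$$
(f_j^\circ)''\big(A_j^\circ(t)\big)=\frac{2\phi_j}{u^\circ\bar\phi^{3}}>0 .
$$

Extend $f_j^\circ$ smoothly to $[0,\bar A]$, keeping the second derivative positive. For these functions, (10) defines a Lipschitz map $\Upsilon^\circ$, and

$$
\Upsilon^\circ\big(t,A^\circ(t)\big)=\frac{4\bar\phi^{-2}}{2(\phi_1+\phi_2)/(u^\circ\bar\phi^3)}=u^\circ(t).
$$

The functions $e^{-\kappa_kA}$ span a dense subspace of $C^2[0,\bar A]$. Indeed, if a continuous functional $\Lambda$ annihilates them, the entire function $\kappa\mapsto\Lambda(e^{-\kappa\,\cdot})$ has zeros accumulating at $1$ and so vanishes identically. Differentiating at $\kappa=0$ shows that $\Lambda$ annihilates all polynomials, so $\Lambda=0$.

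We can therefore approximate $f_j^\circ$ in $C^2$ by $f_j\in\mathcal E$ with nonzero coefficients, for $N$ large. Then $f_j''>0$, and $\Upsilon$ is uniformly close to $\Upsilon^\circ$. As long as $\Upsilon(t,A(t))\in[1,b]$, Grönwall's inequality keeps $A$ close to $A^\circ$, and hence $\Upsilon(t,A(t))$ close to $u^\circ(t)\in(1,b)$. For a good enough approximation this continues up to time $T$, with error below $\delta$. Lemma 4.1 completes the proof. ∎

**Remark 4.1.** It is conjectured in [1] that trained models benefit most from noise in an interval near the end of sampling. By Theorem 2 and Remark 3.1, this cannot follow from the errors being small and growing towards the end of sampling. Models with both properties have optimal schedules of essentially any shape.

## 5 Four data variances: chattering

**Theorem 3.** *Let $0<\Gamma<(1+\sqrt5)/2$ and $T>0$. Fix any four distinct variances and any $N\ge5$ distinct factors in $(0,1)$ with*

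$$
(N-1)\min_k\alpha_k>\bar A. \tag{12}
$$

*Then there are an exposed schedule $\gamma^*$ and times $t_1>t_2>\dots\to0$ such that, for all $l\ge1$,*

$$
\gamma^*=\Gamma\ \text{ on }(t_{2l},t_{2l-1}),\qquad \gamma^*=0\ \text{ on }(t_{2l+1},t_{2l}).
$$

**Corollary 5.1.** *For $\Gamma=1$ there is a Gaussian model in $\mathbb R^{20}$ that generates its data exactly under one and only one schedule. This schedule switches infinitely often between the probability flow ODE and the standard reverse-time SDE.*

*Proof.* Take variances $1,2,3,4$, $T=4$ and five factors in $(0.9,1)$. Then $\bar A=2\log5<3.6$, so (12) holds. Apply Proposition 3.1(a). ∎

To prove Theorem 3, we design a convex criterion with the following behavior near $t=0$. After a switch, $\psi$ first moves to the side required by (7). A small opposing term then brings it back within a bounded ratio of times, forcing the next switch. This happens at every small scale.

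Below, all $O(\cdot)$ estimates are uniform over schedules.

### 5.1 The criterion

Let $z_j=\sigma_j^{-2}$. By invertibility of the Vandermonde matrix, there are weights $\omega_1,\dots,\omega_4$ with

$$
\sum_j\omega_jz_j^n=0\quad(n=1,2,3),\qquad\sum_j\omega_jz_j^4=1. \tag{13}
$$

For $\delta\ge0$, choose $\lambda$ and $D$ so that the cubic

$$
E(v)=\lambda v^3-7v^2+3\lambda bv+D
$$

satisfies $E(1)=-\delta$ and $E(b)=\delta$. Since $E(b)-E(1)=\Gamma[\lambda(b^2+4b+1)-7(b+1)]$, this determines $(\lambda,D)$ as an affine function of $\delta$. Let $\lambda_0$ be the value of $\lambda$ at $\delta=0$, and put $\theta=5-\lambda_0(1+b)$. Explicitly,

$$
\lambda_0=\frac{7(2+\Gamma)}{6+6\Gamma+\Gamma^2},\qquad\theta=\frac{2(1+\Gamma-\Gamma^2)}{6+6\Gamma+\Gamma^2}\in\Big(0,\frac13\Big). \tag{14}
$$

The restriction on $\Gamma$ is used only to ensure $\theta>0$.

Again by a Vandermonde argument, there is $F\in\mathcal E$ with

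$$
F'(0)=\frac D{12},\qquad F''(0)=-\frac{\lambda b}3,\qquad F'''(0)=-2,\qquad F''''(0)=-2\lambda. \tag{15}
$$

Define $G\in\mathcal E$ by

$$
G'(A)=\sum_k\frac{e^{-\kappa_kA}}{\prod_{l\ne k}(\kappa_l-\kappa_k)}=A^{N-1}\int_\Sigma e^{-A\langle\kappa,x\rangle}\,dx .
$$

The second equality is the Hermite–Genocchi formula for divided differences. Here $\Sigma$ is the probability simplex in $\mathbb R^N$, with measure $dx_1\cdots dx_{N-1}$. Differentiating,

$$
G''(A)=A^{N-2}\int_\Sigma\big(N-1-A\langle\kappa,x\rangle\big)e^{-A\langle\kappa,x\rangle}\,dx .
$$

By (12), $G''>0$ on $(0,\bar A]$. Since $N\ge5$, we also have $G'(A)=O(A^4)$ and $G''(A)=O(A^3)$. We take

$$
f_j=\omega_jF+KG,\qquad P_j^0=0 .
$$

For large $K$, all coefficients of $f_j$ are nonzero.

Write $U_0(t)=\int_0^tu(r)\,dr$ and $U_1(t)=\int_0^tr\,u(r)\,dr$, and set

$$
\begin{aligned}
\ell&=2U_1+4tU_0-\lambda U_0^2-\lambda bt^2,\\
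\Xi&=-u\ell-2U_0^2+2\lambda b\,tU_0+Dt^2 .
\end{aligned} \tag{16}
$$

For a constant schedule $u\equiv v$, substitution gives $\Xi=E(v)t^2$.

**Lemma 5.1.** *We have $\psi(0)=\dot\psi(0)=0$ and*

$$
\sum_j\frac{\omega_jF''(A_j)}{\phi_j^2}=\ell+O(t^3),\qquad\ddot\psi=\Xi+O(t^3)\quad\text{a.e.}
$$

*Only the second remainder depends on $K$.*

The proof is a Taylor expansion, given in Appendix A.3.

### 5.2 Global convexity

The functions $f_j$ are not all convex, because the $\omega_j$ have both signs. Nevertheless, $J$ is convex.

**Lemma 5.2.** *For $\delta$ small enough and then $K$ large enough, $Q(u;w)>0$ for every schedule $u$ and every bounded $w\ne0$.*

*Proof.* **1) Positivity of $\ell$.** Let $v=U_0/t\in[1,b]$. For a given $v$, the moment $U_1$ is smallest when $u$ equals $b$ first and $1$ afterwards. Hence

$$
\frac{2U_1}{t^2}\ge1+\frac{(v-1)^2}\Gamma=v-\frac{(v-1)(b-v)}\Gamma .
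$$

The definition of $\theta$ gives the identity

$$
5v-\lambda_0v^2-\lambda_0b=\theta v+\lambda_0(v-1)(b-v). \tag{17}
$$

Therefore, at $\delta=0$,

$$
\ell/t^2\ge\theta v+(\lambda_0-1/\Gamma)(v-1)(b-v).
$$

If $\Gamma\ge2/3$, then $\lambda_0\Gamma>1$ by (14), and the right side is at least $\theta$. If $\Gamma\le2/3$, then $\theta>1/6\ge\Gamma/4$, and the right side is at least $\theta-\Gamma/4>0$.

Thus $\ell\ge ct^2$ with $c>0$ for all small $\delta$. Fix such a $\delta$. By Lemma 5.1, $\sum_j\omega_jF''(A_j)/\phi_j^2\ge0$ for small $t$.

**2) Goh's transformation.** Let $y(t)=\int_0^t(t-r)w(r)\,dr$ and $Y(t)=\int_0^t|y|\,dr$. Integrating by parts,

$$
a_j=\frac{\dot y}{\phi_j}+e_j,\qquad e_j=\int_0^t\frac{\dot y}{\phi_j^2}\,dr=\frac y{\phi_j^2}+2\int_0^t\frac y{\phi_j^3}\,dr. \tag{18}
$$

Using $\dot A_j=u/\phi_j$ and $\dot e_j=\dot y/\phi_j^2$, we obtain

$$
F''(A_j)a_j^2=\frac{F''(A_j)}{\phi_j^2}\,\dot y^2-uF'''(A_j)e_j^2+\frac d{dt}\Big(F''(A_j)\phi_je_j^2\Big). \tag{19}
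$$

We multiply by $\omega_j$, sum over $j$, and estimate the three terms for small $t$. Constants $C$ do not depend on $u$, $w$ or $K$.

The first term is nonnegative by Step 1.

For the second, $e_j=z_j^2y+O(t|y|+Y)$. By (13) and (15),

$$
-\sum_j\omega_jF'''(A_j)e_j^2=2y^2+O\big(ty^2+|y|Y+Y^2\big)\ge y^2-CY^2 .
$$

For the third, (18) gives

$$
\phi_1a_1-\phi_2a_2=\Big(\frac1{\phi_1}-\frac1{\phi_2}\Big)y+O(Y).
$$

Since $\sigma_1\ne\sigma_2$, it follows that $|y|\le C(|a|+Y)$, where $a=(a_1,\dots,a_4)$. Hence $|e_j|\le C(|a|+Y)$ as well.

Now integrate (19) over $[0,t]$ and use $Y(t)^2\le t\int_0^ty^2\,dr$. There is $\bar t\in(0,T)$ such that, for all $t\le\bar t$,

$$
\int_0^t\sum_j\omega_jF''(A_j)a_j^2\,dr\ge(1-Ct)\int_0^ty^2\,dr-C|a(t)|^2\ge-C|a(t)|^2 .
$$

**3) The whole interval.** The integral over $[t,T]$ is at least $-C\int_t^T|a|^2\,dr$. Add the two bounds and average over $t\in[\bar t/2,\bar t]$. This gives

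$$
\int_0^T\sum_j\omega_jF''(A_j)a_j^2\,dt\ge-C\int_{\bar t/2}^T|a|^2\,dt .
$$

For $t\ge\bar t/2$, all $A_j(t)$ lie in a fixed compact subset of $(0,\bar A]$, where $G''$ has a positive lower bound. For large $K$, therefore,

$$
Q(u;w)\ge\frac K2\sum_j\int_0^TG''(A_j)a_j^2\,dt>0 . \qquad ∎
$$

### 5.3 Forced switching

**Lemma 5.3.** *There is $L>1$ such that, for every small $\delta>0$ and every $K$, there are $M>L$ and $t_0\in(0,T]$ with the following property. Let $\{v_1,v_2\}=\{1,b\}$, $\chi=\operatorname{sgn}(v_2-v_1)$ and $0<s\le t_0/M$. If $u=v_1$ on $[s/L,s)$ and $u=v_2$ on $[s,Ms]$, then*

$$
\text{(i)}\ \ \chi\ddot\psi<0\ \text{ on }(s,Ls),\qquad\quad\text{(ii)}\ \ \chi\big(\psi(Ms)-\psi(s)\big)>0 .
$$

*Proof.* First take $\delta=0$, and suppose $u=v_1$ on all of $[0,s)$. Let $\Delta=v_2-v_1$. After the switch,

$$
U_0=v_2t-\Delta s,\qquad2U_1=v_2t^2-\Delta s^2 .
$$

So $\Xi$ is a polynomial in $t$ of degree at most two. By (16) and (17):

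- its $t^2$ coefficient is $E(v_2)=0$;
- its $t$ coefficient is $2\Delta s(4v_2-\lambda_0v_2^2-\lambda_0b)=-2\Delta s(1-\theta)v_2$;
- its value at $t=s^+$ is $E(v_1)s^2-\Delta\,\ell(s)=-\Delta\theta v_1s^2$.

Since $0<\theta<1/3$, it follows that

$$
\chi\Xi=-\Gamma s\big[\theta v_1s+2(1-\theta)v_2(t-s)\big]\le-\Gamma\theta\,st. \tag{20}
$$

We now account for three corrections on $s<t<Ls$. Changing $u$ on $[0,s/L]$ changes $U_0$ by $O(s/L)$ and $U_1$ by $O(s^2/L)$, hence $\Xi$ by $O(st/L)$. Taking $\delta>0$ changes $\Xi$ by $O(\delta t^2)=O(\delta L\,st)$. The remainder in Lemma 5.1 is at most $C't^3\le C't_0L\,st$. Therefore

$$
\chi\ddot\psi\le\big(-\Gamma\theta+C/L+C\delta L+C't_0L\big)st,
$$

where $C$ depends only on $\Gamma$. Choose $L$ large and then $\delta$ small. For any $K$, (i) holds once $t_0$ is small.

For (ii), we have $\Xi(r)=O(s^2)$ for $r\le s$, and $\Xi(r)=E(v_2)r^2+O(sr)$ for $r\in[s,Ms]$. Also $\chi E(v_2)=\delta$. Integrating twice up to $t=Ms$ gives

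$$
\chi\big(\psi(t)-\psi(s)\big)=t^4\Big(\frac\delta{12}+O(1/M)+O(t_0)\Big).
$$

This is positive for $M$ large and $t_0$ small. ∎

*Proof of Theorem 3.* Fix $\delta>0$ and $K$ so that Lemmas 5.2 and 5.3 apply and all coefficients of the $f_j$ are nonzero. We first build schedules with many switches, and then pass to a limit.

Take a small $s_0>0$ and set $u=1$ on $[0,s_0)$. By Lemma 5.1,

$$
\dot\psi(s_0)=-\delta s_0^3/3+O(s_0^4)<0,\qquad\psi_0:=\psi(s_0)=O(s_0^4).
$$

Suppose $u$ has been defined up to a time $s_l\le t_0/M$, and that, in the notation of Lemma 5.3,

$$
u=v_1\ \text{ on }[s_l/L,s_l),\qquad\psi(s_l)=\psi_0,\qquad\chi\dot\psi(s_l)\le0. \tag{21}
$$

This holds for $l=0$. Continue with $u=v_2$. By (i), $\chi(\psi-\psi_0)<0$ on $(s_l,Ls_l]$. By (ii), $\psi$ returns to $\psi_0$ at a first time $s_{l+1}\in(Ls_l,Ms_l)$. Since $\psi$ is $C^1$, we have $\chi\dot\psi(s_{l+1})\ge0$. Thus (21) holds at $s_{l+1}$, with $v_1$ and $v_2$ exchanged.

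Stop at the first index $n$ with $s_n>t_0/M$. On $[s_0,s_n]$, we have $\psi\le\psi_0$ where $u=b$, and $\psi\ge\psi_0$ where $u=1$.

Let $s_0\to0$. Then $\psi_0\to0$. Also $n\to\infty$, because $s_n\le M^ns_0$. Along a diagonal subsequence, the parity of $n$ is fixed and $s_{n+1-l}\to t_l$ for each $l\ge1$. The limits satisfy

$$
t_0/M\le t_1\le t_0,\qquad L\le t_l/t_{l+1}\le M .
$$

The schedules converge almost everywhere on $[0,t_1]$ to a function $u^*$ that alternates between $1$ and $b$ on the intervals $(t_{l+1},t_l)$. By (6), the switching functions converge as well, so $u^*$ satisfies (7).

Lemmas 5.2 and 2.1 now extend $u^*$ to an exposed schedule. Discarding $t_1$ from the list if necessary gives the stated indexing. ∎

## 6 Conclusions

The bound on the number of switches in [1] depends on isotropy. With two data variances, the optimum need not be bang-bang, and optimal schedules are dense among continuous ones. With four variances, exact sampling can require infinitely many switches.

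These are existence results. The means and the prior are chosen to produce the stated optimum, so the results do not say how often such schedules arise for trained networks.

Two questions remain open. We do not know whether chattering can be optimal when $\Gamma\ge(1+\sqrt5)/2$. Also, with an isotropic prior, we realize the schedules of Theorems 2 and 3 only for the coverage divergence. For the quality divergence, and for exact generation, we use a diagonal prior.

## A Additional proofs

### A.1 Section 2

*Proof of (2) and (3).* Equation (1) is linear and its coordinates are independent. As functions of forward time, the mean and variance of one coordinate satisfy

$$
\dot m=\frac{\kappa u}{2\phi}(m-\mu),\qquad\dot V=\frac{\kappa u}\phi V-\gamma,\qquad m(T)=\nu,\quad V(T)=\rho .
$$

Solving and evaluating at $t=0$ gives (2) and the first line of (3). The second line follows by integrating

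$$
\frac d{dt}\big(\alpha\phi e^{-\kappa A}\big)=(\alpha-1-\gamma)e^{-\kappa A}. \qquad ∎
$$

*Proof of Lemma 2.1.* On $[t_1,T]$, continue the system $\dot A_j=u/\phi_j$, $\dot P_j=-f_j'(A_j)$ with the Lipschitz feedback

$$
u_n=1+\Gamma\min\{1,\max\{0,-n\psi\}\}.
$$

A subsequence of $(u_n)$ converges weak-$*$, and we extend $u^*$ by its limit. The corresponding $A_j$, $P_j$ and $\psi$ converge uniformly. At each point where the limiting $\psi$ is positive, $u_n=1$ eventually. Where it is negative, $u_n=b$ eventually. Hence (7) holds on $[0,T]$.

Set $C_j=P_j(T)$. By Fubini's theorem, the derivative of $J$ at $u^*$ in the direction $u-u^*$ is

$$
\int_0^T(u-u^*)\sum_j\frac1{\phi_j}\Big(C_j+\int_t^Tf_j'(A_j^*)\,dr\Big)dt=\int_0^T(u-u^*)\,\psi\,dt\ge0 .
$$

Since $Q>0$, the functional $J$ is strictly convex on the convex set of schedules. So $u^*$ is its unique minimizer. ∎

### A.2 Section 4

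*Proof of Theorem 1, item 2, for $H_{\rm q}$.* Keep $u^*$ fixed, and let $\rho$ be the common prior variance. Each $v_j=V_j^*/\sigma_j^2$ is an increasing affine function of $\rho$, and $v_j<1$ for $0<\rho<T$ by (4).

The ratio $(1/v_1-1)/(1/v_2-1)$ is a rational function of $\rho$ that tends to $1$ at infinity. It is thus either identically $1$ or nonconstant on $(0,T)$. In both cases it takes a positive rational value at some $\rho\in(0,T)$, which we fix.

Since $c_1\sigma_1^2/(c_2\sigma_2^2)$ is rational, there are positive integers $n_1,n_2$ and $\varepsilon>0$ with

$$
n_j\,\frac{(1-\alpha)(1/v_j-1)}{2\sigma_j^2}=\varepsilon c_j,\qquad j=1,2 .
$$

The left side equals $n_j(\alpha-1)\partial_Vh_{\rm q}$ at $u^*$. In particular, the second line of (8) holds.

Give all coordinates of block $j$ the same $\mu_j$ and the same $\eta_j=\nu_j-\mu_j$. Write $\zeta_j=e^{-\kappa A_j(T)/2}$. Convexity of $h_{\rm q}$ in $V$, together with (2) and (3), gives

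$$
H_{\rm q}(u)-H_{\rm q}(u^*)\ge\varepsilon\big(J(u)-J(u^*)\big)+\sum_j\big(Z_j(\zeta_j)-Z_j(\zeta_j^*)\big),
$$

where

$$
Z_j(\zeta)=\frac{\varepsilon c_j\big(\rho-\alpha\phi_j(T)\big)}{\alpha-1}\,\zeta^2+2\alpha\varepsilon C_j\log\zeta+\frac{n_j}{2\sigma_j^2}(\mu_j+\eta_j\zeta)^2 .
$$

Choose $\eta_j$ so large that $Z_j$ is convex on $[e^{-\kappa\bar A/2},1]$. Then choose $\mu_j$ so that $Z_j'(\zeta_j^*)=0$. The last sum is now nonnegative, which proves (8). ∎

*Proof of the upper bound in Theorem 1, item 3.* Divide $[0,T]$ into $\lfloor S/2\rfloor$ cells of equal length $h$. In each cell, replace $\gamma^*$ by $\Gamma$ times the indicator of an interval with the same mass and barycenter. Since $0\le\gamma^*\le\Gamma$, this interval lies in the cell. The resulting schedule $u$ has at most $S$ switches.

Define $y$ from $w=u-u^*$ as in (18). Both $y$ and $\dot y$ vanish at the cell boundaries, so $\dot y=O(h)$ and $y=O(h^2)$. By (18),

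$$
A_j-A_j^*=\dot y/\phi_j+O(h^2).
$$

Thus $A_j(T)-A_j^*(T)=O(h^2)$. Also, integrating by parts,

$$
I_j-I_j^*=-\kappa\int_0^T\frac{e^{-\kappa A_j^*}}{\phi_j}\,\dot y\,dt+O(h^2)=O(h^2).
$$

Both divergences are Lipschitz in $(I,A(T))$ on the attainable set, so $H(u)-H(u^*)=O(S^{-2})$. ∎

### A.3 Section 5

*Proof of Lemma 5.1.* Since $P_j^0=0$, we have $\psi(0)=0$. By (13), $\dot\psi(0)=-F'(0)\sum_j\omega_jz_j=0$. Differentiating (6) twice gives

$$
\ddot\psi=\sum_j\Big(-\frac{uf_j''(A_j)}{\phi_j^2}+\frac{2f_j'(A_j)}{\phi_j^2}-\frac2{\phi_j^3}\int_0^tf_j'(A_j)\,dr\Big). \tag{22}
$$

The part $KG$ of $f_j$ contributes $O(t^3)$. For the remaining part we use

$$
\begin{aligned}
A_j&=z_jU_0-z_j^2U_1+O(t^3),\\
\phi_j^{-2}&=z_j^2-2z_j^3t+3z_j^4t^2+O(t^3),\\
\phi_j^{-3}&=z_j^3-3z_j^4t+O(t^2).
\end{aligned}
$$

By (13), only the terms in $z_j^4$ survive summation against $\omega_j$, up to $O(t^3)$. Thus, for any smooth function $\varphi$,

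$$
\sum_j\frac{\omega_j\varphi(A_j)}{\phi_j^2}=3\varphi(0)t^2-\varphi'(0)(2tU_0+U_1)+\frac12\varphi''(0)U_0^2+O(t^3),
$$

$$
\sum_j\frac{\omega_j}{\phi_j^3}\int_0^t\varphi(A_j)\,dr=-3\varphi(0)t^2+\varphi'(0)(tU_0-U_1)+O(t^3).
$$

With $\varphi=F''$ and the values (15), the first formula gives $\ell+O(t^3)$. With $\varphi=F'$, the two formulas show that the last two terms of (22) sum to

$$
12F'(0)t^2-6F''(0)\,tU_0+F'''(0)U_0^2+O(t^3)=Dt^2+2\lambda b\,tU_0-2U_0^2+O(t^3).
$$

Hence $\ddot\psi=\Xi+O(t^3)$. ∎
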